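# Asymptotically Exact Privacy Amplification by Aggregation for Randomizers with Finitely Many Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wei et al. showed that summing locally randomized reports amplifies privacy at least as much as shuffling them. They also gave one randomizer for which summing amplifies pure differential privacy (DP). We determine the amount of amplification, as the number $n$ of users grows, for every fixed pure local randomizer with finitely many outputs in an abelian group. The optimal pure privacy parameter of the sum converges to an explicit limit with error $O(1/n)$, and this rate cannot be improved in general. For outputs in $\mathbb Z^d$, the limit is the largest log-ratio of two moment generating functions. In that case pure amplification occurs exactly when the privacy loss at the vertices of the output polytope is below the local parameter. When the input domain is also finite, one function gives upper and lower bounds for all $0\le\delta\le e^{-2}/\sqrt n$. If the reports are integer vectors whose mean depends on the input, these bounds agree up to a factor $1+o(1)$ whenever $\delta\sqrt n\to0$. The constants in the error terms depend on the randomizer.

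**Index Terms**—Differential privacy, aggregation model, shuffle model, privacy amplification

## I. INTRODUCTION

In distributed differential privacy, users randomize their records, and an intermediary combines the reports before an analyzer sees them. A shuffler releases the reports in random order, while an aggregator releases only their sum. In both cases the release can be more private than a single report. The size of this gain determines how much noise the users need.

Wei et al. [1] compared the two intermediaries. Their Theorem 6 says that any guarantee for the shuffled reports also holds for their sum. Their Theorem 7 exhibits a four-output $\varepsilon_L$-locally private randomizer whose sum is $\varepsilon_A$-DP with $\varepsilon_A<\varepsilon_L$. Single-message shuffling cannot achieve this [7].

These results leave open which randomizers enjoy pure amplification, how much they gain, and how far aggregation is ahead when $\delta>0$. Better shuffle bounds [5], [6], [8] cannot answer these questions, because they do not account for the information lost in passing from a histogram to a sum.

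**Contributions.** Let $R$ be a fixed pure local randomizer with finitely many outputs. Let $\varepsilon_n(\delta)$ be the optimal privacy parameter of the sum of $n$ reports.

- We compute the privacy loss of the sum up to $O(1/n)$ for finite input domains. The estimate is uniform over all datasets and all attainable sums, however unlikely (Theorem 1).

- For any input domain, we prove $\varepsilon_\infty\le\varepsilon_n(0)\le\varepsilon_\infty+O(1/n)$ (Theorem 2). For outputs in $\mathbb Z^d$,
$$\varepsilon_\infty=\sup_{x,x'}\ \sup_{\omega\in\mathbb R^d}\ \ln\frac{\mathbb E\,e^{\langle\omega,R(x)\rangle}}{\mathbb E\,e^{\langle\omega,R(x')\rangle}}.\tag{1}$$
This gives a necessary and sufficient condition for pure amplification (Corollary 1).

- For finite input domains, we prove $\varepsilon_n(\delta)=\Phi(t/n)+O(\ln t/\sqrt{nt})$ for an explicit function $\Phi$ (Theorem 3). Here $t$ is $\ln(1/(\delta\sqrt n))$ capped at a multiple of $n$, and we require $t\ge2$. For $\delta=n^{-\alpha}$ with $\alpha>1/2$, this gives the exact limiting ratio between aggregation and shuffling (Corollary 2).

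- For the randomizer of [1, Theorem 7], we show $\varepsilon_\infty=\frac23\varepsilon_L+O(1)$ as $\varepsilon_L\to\infty$. The bound in [1] is $\varepsilon_L-O(1)$.

We do not optimize the constants in the error terms, so the results are not numerical certificates for a given $n$.

## II. PRELIMINARIES

### A. Differential Privacy and Notation

**Definition 1** (Differential privacy [2]). A mechanism $M$ is $(\varepsilon,\delta)$-DP if $\mathbb P[M(X)\in E]\le e^\varepsilon\,\mathbb P[M(X')\in E]+\delta$ for all events $E$ and all datasets $X,X'$ differing in one record. The *local parameter* $\varepsilon_L$ of a randomizer is the least $\varepsilon$ for which it is $(\varepsilon,0)$-DP on a single record.

We write $\|\cdot\|$ for the maximum norm and use $0^0=1$. For nonnegative vectors of equal total mass, $D(a\|b)=\sum_ia_i\ln(a_i/b_i)\ge0$. For probability vectors we use the standard bounds
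$$\|q-P\|^2\le D(q\|P)\le\sum_y\frac{(q(y)-P(y))^2}{P(y)}.\tag{2}$$

### B. Two Known Tools

**Lemma 1** (Agrawal [10, Theorem I.3]). Let $N$ be the histogram of $m$ independent samples from a distribution $P$ on $k$ points. For $0\le a<1$,
$$\mathbb E\,e^{amD(N/m\|P)}\le(1-a)^{-(k-1)}.$$

**Lemma 2** (from Rockafellar [11]). Let $I$ be finite, and let $\Lambda$ be a subgroup of $\mathbb Z^I$ with real span $W$. There are a finite set $\mathcal C\subset\Lambda$ and a number $K\ge1$ with the following property. Whenever $v\in W$ and $v_i\ne0$, some $u\in\mathcal C$ has $u_i\neq0$ and
$$\operatorname{sgn}(u_j)\,v_j\ge|u_j|\,|v_i|/K\quad\text{for all } j \text{ with } u_j\ne0.$$

*Proof.* By [11], every $v\in W$ is a sum of at most $|I|$ vectors of minimal nonempty support in $W$, each agreeing in sign with $v$ on its support. Such vectors lie on finitely many rational lines, and each line contains a nonzero point of $\Lambda$. Put one such point and its negative in $\mathcal C$ for each line. Some summand contributes at least $|v_i|/|I|$ in absolute value to coordinate $i$. Hence $K=|I|\max_{u\in\mathcal C}\|u\|$ works. If $W=\{0\}$, take $K=1$. ∎

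## III. AGGREGATION MODEL AND AMPLIFICATION PROFILE

### A. Aggregation Model and Shuffle Model

Let $\mathcal Y$ be a set of $k\ge2$ elements of an abelian group. Let $R:\mathcal X\to\mathcal Y$ have $\varepsilon_L<\infty$, and write $P_x$ for the law of $R(x)$. We assume that every element of $\mathcal Y$ can occur. Since $\varepsilon_L<\infty$, we can then fix $p>0$ such that
$$P_x(y)\ge p\quad\text{for all }x,y.$$

**Definition 2** (Aggregation model [1]). The $n$ users apply $R$ independently, and the analyzer sees $S=\sum_iR(x_i)$. We denote by $\varepsilon_n(\delta)$ the least $\varepsilon\ge0$ for which $S$ is $(\varepsilon,\delta)$-DP.

Shuffled reports carry the same information as their histogram. Single-message shuffling is therefore the special case in which each output $y$ is replaced by the unit vector $e_y\in\mathbb Z^{\mathcal Y}$.

Unless stated otherwise, constants depend only on $\mathcal Y$, $p$ and $|\mathcal X|$. The constant $C$ may change from line to line.

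### B. Amplification Profile

Two histograms of equal size give the same sum exactly when their difference lies in
$$\mathcal L=\Big\{u\in\mathbb Z^{\mathcal Y}:\ \sum_yu_y=0,\ \sum_yu_y\,y=0\Big\}.$$
Let $V$ be the real span of $\mathcal L$, and let $\Theta=V^\perp\subset\mathbb R^{\mathcal Y}$. If $\mathcal Y\subset\mathbb Z^d$, then $\Theta$ consists of the affine functions of $y$. For shuffling, $\Theta=\mathbb R^{\mathcal Y}$.

Let $\mathcal T$ be the closure of the set of probability vectors proportional to $e^\theta$ with $\theta\in\Theta$. We call its elements *tilts*. Write
$$P[f]=\sum_yP(y)f(y),\qquad P^f(y)=\frac{P(y)f(y)}{P[f]},\qquad g_{x,x'}(f)=\ln\frac{P_x[f]}{P_{x'}[f]}.$$

**Definition 3** (Amplification profile). For $c\ge0$, let
$$\Phi(c)=\sup\big\{g_{x,x'}(f):\ x,x',z\in\mathcal X,\ f\in\mathcal T,\ D(P_z^f\|P_z)\le c\big\}.$$
Let $\varepsilon_\infty$ be the same supremum without the divergence constraint.

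The divergence never exceeds $\ln(1/p)$, so $\Phi(c)=\varepsilon_\infty$ for $c\ge\ln(1/p)$. For $\mathcal Y\subset\mathbb Z^d$, the number $\varepsilon_\infty$ is given by (1).

## IV. PRIVACY AMPLIFICATION

Informally, conditioning on the sum tilts all the reports by one common $f$. The privacy loss is then about $g_{x,x'}(f)$, and the divergence in Definition 3 measures how rare the sum is. Pure privacy requires this description to hold even at the boundary of the support.

### A. Privacy Loss at a Single Sum

We record the reports in a table with one row per input value. For a finite set $\mathcal Z\subset\mathcal X$ and weights $n_z>0$, put $I=\mathcal Z\times\mathcal Y$ and $b_{z,y}=n_zP_z(y)$. Let $W$ be the real span of
$$\Lambda=\Big\{u\in\mathbb Z^I:\ \sum_yu_{z,y}=0\text{ for every }z,\ \ \sum_{z,y}u_{z,y}\,y=0\Big\}.\tag{3}$$
With a single row, $W=V$.

The first lemma is a form of the classical theorems of Birch [12] and Csiszár [13]. Appendix B proves it, including the boundary case.

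**Lemma 3.** Let $\nu^0\in[0,\infty)^I$ have row sums $n_z$, and let $F=(\nu^0+W)\cap[0,\infty)^I$. There is $f\in\mathcal T$ such that the table $\lambda_{z,y}=n_zP_z^f(y)$ lies in $F$ and, for every $\nu\in F$,
$$\prod_i(\lambda_i/b_i)^{\nu_i}=\prod_i(\lambda_i/b_i)^{\lambda_i}>0,\qquad D(\lambda\|b)\le D(\nu\|b).\tag{4}$$

The second lemma is our main technical step. Its proof is in Appendix A.

**Lemma 4.** Let $\Lambda$ be any subgroup of $\mathbb Z^I$, with real span $W$. Let $\nu^0\in\mathbb Z^I$ and $\lambda\in(\nu^0+W)\cap[0,\infty)^I$. Let $N$ be a vector of independent Poisson variables with means $\lambda_i$, conditioned to lie in $\nu^0+\Lambda$. Assume that this event has positive probability. Then $\|\mathbb EN-\lambda\|\le C$, where $C$ depends only on $\Lambda$.

Now let $\mathcal X$ be finite and fix $x_2,\dots,x_n$. Let $Q_x$ be the law of $S$ when the first user holds $x$. All the laws $Q_x$ have the same support.

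Let $z^*$ be a most frequent value among $x_2,\dots,x_n$, chosen arbitrarily if $n=1$. We call $(z^*,x_2,\dots,x_n)$ the *reference dataset*. Let $\mathcal Z$ be its set of values and $n_z$ their multiplicities, so that $n_{z^*}\ge n/|\mathcal X|$. Let $N_{z,y}$ count its users who hold $z$ and report $y$.

**Theorem 1.** Let $\mathcal X$ be finite. For every attainable sum $s$ there is $f_s\in\mathcal T$ such that, for all $x,x'$,
$$\Big|\ln\frac{Q_x(s)}{Q_{x'}(s)}-g_{x,x'}(f_s)\Big|\le\frac{C_0}{n}.\tag{5}$$
Moreover, every value $\nu$ of $N$ that produces the sum $s$ satisfies
$$\big(n_zP_z^{f_s}(y)\big)_{z,y}\in\nu+W,\qquad g_{x,x'}(f_s)\le\Phi\big(D(\nu\|b)/n\big).\tag{6}$$

*Proof.* The tables producing $s$ are the nonnegative points of a coset $\nu^0+\Lambda$, with $\Lambda$ as in (3). Take $f_s$ and $\lambda$ from Lemma 3. This gives the first part of (6). The second part follows from
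$$n\min_{z\in\mathcal Z}D(P_z^{f_s}\|P_z)\le D(\lambda\|b)\le D(\nu\|b).$$

Work under the reference dataset. The row sums are fixed, so the probability of a table $\nu$ given $S=s$ is proportional to $\prod_ib_i^{\nu_i}/\nu_i!$. By (4), it is also proportional to $\prod_i\lambda_i^{\nu_i}/\nu_i!$. Lemma 4 therefore gives
$$\mathbb E[N_{z^*,y}\mid S=s]=n_{z^*}P_{z^*}^{f_s}(y)+O(1).$$
The constant is uniform because only finitely many groups $\Lambda$ arise.

Let $Y_1$ be the first report. The users holding $z^*$ are exchangeable given $S$. Hence
$$\begin{aligned}\frac{Q_x(s)}{Q_{z^*}(s)}&=\mathbb E\Big[\frac{P_x(Y_1)}{P_{z^*}(Y_1)}\,\Big|\,S=s\Big]=\sum_y\frac{P_x(y)}{P_{z^*}(y)}\cdot\frac{\mathbb E[N_{z^*,y}\mid S=s]}{n_{z^*}}\\&=\frac{P_x[f_s]}{P_{z^*}[f_s]}+O(1/n).\end{aligned}$$
The left side and the main term are both at least $p$, so their logarithms differ by $O(1/n)$. Subtracting the same estimate for $x'$ proves (5). ∎

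### B. Pure Privacy Amplification

The next theorem replaces the single example of [1, Theorem 7] by a formula for every randomizer in our setting.

**Theorem 2.** For any input domain $\mathcal X$ and all $n\ge1$,
$$\varepsilon_\infty\le\varepsilon_n(0)\le\varepsilon_\infty+C/n,$$
where $C$ depends only on $\mathcal Y$ and $p$.

*Proof.* Let $\theta\in\Theta$, and let $Y_1,\dots,Y_n$ be the reports. Since $\theta\perp\mathcal L$, the positive quantity $\exp\sum_i\theta(Y_i)$ is a function of $S$. Its expectation under $Q_x$ is $P_x[e^\theta]\prod_{i\ge2}P_{x_i}[e^\theta]$. Thus $(\varepsilon,0)$-DP forces $P_x[e^\theta]\le e^\varepsilon P_{x'}[e^\theta]$. By continuity, $\varepsilon\ge\varepsilon_\infty$.

For the upper bound, fix $x,x'$. Every $P_z$ is a mixture of the $k$ distributions $p\mathbf 1+(1-kp)e_y$, whose entries are all at least $p$. Condition on the mixture components of users $2,\dots,n$. Apply Theorem 1 to the randomizer whose $k+2$ output laws are these distributions together with $P_x$ and $P_{x'}$. The two conditional laws of $S$ have ratio at most $e^{\varepsilon_\infty+C/n}$ everywhere. Averaging over the components preserves this inequality. ∎

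### C. Approximate Privacy Amplification

We need two continuity properties, proved in Appendix B.

**Lemma 5.** The following hold with $C$ depending only on $\mathcal Y$ and $p$.

(a) If $f,f'\in\mathcal T$ and $w\in P_z^{f'}+V$, then $|g_{x,x'}(f')-g_{x,x'}(f)|\le C\|w-P_z^f\|$.

(b) $\Phi(0)=0$, and $0\le\Phi(c')-\Phi(c)\le C(\sqrt{c'}-\sqrt c)$ for $0\le c\le c'$.

The next theorem shows that the same profile governs polynomially small $\delta$, exponentially small $\delta$, and $\delta=0$.

**Theorem 3.** Let $\mathcal X$ be finite and $\delta\ge0$. Put
$$t=\min\Big\{\ln\frac1{\delta\sqrt n},\ n\ln\frac1p\Big\},$$
where the first term is $+\infty$ if $\delta=0$. If $t\ge2$, then
$$\big|\varepsilon_n(\delta)-\Phi(t/n)\big|\le\frac{C\ln t}{\sqrt{nt}}.$$

*Proof.* Write $L(s)=\ln(Q_x(s)/Q_{x'}(s))$. We repeatedly use that $1/n\le C/\sqrt{n\tau}$ for $0<\tau\le n\ln(1/p)$.

*Upper bound.* If $t=n\ln(1/p)$, then $\Phi(t/n)=\varepsilon_\infty$ and Theorem 2 suffices. Otherwise $\delta=e^{-t}/\sqrt n$.

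Fix two neighboring datasets, which we may assume differ in the first record. Put $H=D(N\|b)$ under the reference dataset. The rows of $N$ are independent, so Lemma 1 gives $\mathbb Ee^{aH}\le(1-a)^{-m}$ with $m=(k-1)|\mathcal X|$. For $\tau\ge2$, the choice $a=1-1/\tau$ gives
$$\mathbb E(H-\tau)_+\le a^{-1}\mathbb Ee^{a(H-\tau)}\le2\tau^me^{1-\tau}.$$

Set $\varepsilon=\Phi(\tau/n)+C_0/n$. By (5), (6) and Lemma 5(b),
$$(L(S)-\varepsilon)_+\le\big(\Phi(H/n)-\Phi(\tau/n)\big)_+\le C(H-\tau)_+/\sqrt n.$$
Since $1-e^{-v}\le v$ and $Q_x\le Q_{z^*}/p$, we obtain
$$\sum_s\big(Q_x(s)-e^\varepsilon Q_{x'}(s)\big)_+\le\frac1p\,\mathbb E(L(S)-\varepsilon)_+\le\frac{C\tau^me^{-\tau}}{\sqrt n}.$$

Take $\tau=t+B_1\ln t$. The right side is then at most $C(1+B_1)^mt^{m-B_1}\delta$. Since $t\ge2$, this is at most $\delta$ for a large constant $B_1$. Thus $\varepsilon_n(\delta)\le\varepsilon$, and Lemma 5(b) gives $\varepsilon\le\Phi(t/n)+C\ln t/\sqrt{nt}$.

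*Lower bound.* We first find constants $B,C_1,C_2\ge1$ such that, for $B\le\tau\le n\ln(1/p)$,
$$\delta<\frac{\tau^{-k/2}e^{-\tau}}{C_1\sqrt n}\quad\Longrightarrow\quad\varepsilon_n(\delta)\ge\Phi(\tau/n)-\frac{C_2}{\sqrt{n\tau}}.\tag{7}$$

By compactness, some $(x,x',z,f)$ attains $\Phi(\tau/n)$. Let users $2,\dots,n$ hold $z$, and take $z^*=z$. Put
$$q=P_z^f,\qquad a=B/\tau,\qquad\tilde q=(1-a)q+aP_z,\qquad r=\lceil\sqrt{n/\tau}\,\rceil\le C\sqrt{n/\tau}.$$
Let $\mathcal N$ consist of the integer vectors of total $n$ whose first $k-1$ coordinates satisfy $\nu_y-\lfloor n\tilde q(y)\rfloor\in\{0,\dots,r-1\}$. There are $r^{k-1}$ of them, and each has $\|\nu-n\tilde q\|\le kr$.

For $\nu\in\mathcal N$, write $\nu/n=(1-a)q+aP'$. The entries of $P'$ sum to one, and
$$\|P'-P_z\|\le\frac{kr}{an}\le\frac CB\sqrt{\tau/n},$$
with $C$ independent of $B$. For a large constant $B$, it follows that $P'\ge0$ and, by (2), that $D(P'\|P_z)\le\tau/n$. So $\nu$ is a histogram. Convexity and (2) give
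$$D(\nu/n\|P_z)\le\frac\tau n,\qquad\|\nu/n-q\|\le a\|q-P_z\|+\frac{kr}n\le\frac C{\sqrt{n\tau}}.\tag{8}$$

Stirling's bounds give $n!\ge\sqrt n(n/e)^n$ and $j!\le e\sqrt n(j/e)^j$ for $0\le j\le n$. Therefore
$$\mathbb P[N=\nu]\ge e^{-k}n^{-(k-1)/2}e^{-nD(\nu/n\|P_z)}.$$
Let $E$ be the set of sums produced by $\mathcal N$. Summing over $\mathcal N$ yields
$$Q_x(E)\ge p\,Q_z(E)\ge p\,e^{-k}\tau^{-(k-1)/2}e^{-\tau}.$$

If $\nu\in\mathcal N$ produces $s$, then $\nu/n\in P_z^{f_s}+V$ by (6). Combining (5), Lemma 5(a) and (8) gives $L(s)\ge\Phi(\tau/n)-C_3/\sqrt{n\tau}$ on $E$. Put $C_2=C_3+1$. Every $\varepsilon\le\Phi(\tau/n)-C_2/\sqrt{n\tau}$ then satisfies
$$Q_x(E)-e^\varepsilon Q_{x'}(E)\ge\big(1-e^{-1/\sqrt{n\tau}}\big)Q_x(E)\ge\frac{Q_x(E)}{2\sqrt{n\tau}}.$$
This proves (7) with $C_1=2e^k/p$.

Finally, choose $B_2$ with $2^{B_2-k/2}>C_1$, and put $\tau=t-B_2\ln t$. Suppose $\tau\ge\max\{B,t/2\}$. Then $\delta\le e^{-t}/\sqrt n$ satisfies the hypothesis of (7), and Lemma 5(b) gives the claimed bound. Otherwise $t$ is bounded by a constant. In that case $\Phi(t/n)\le C/\sqrt n$, and the claim follows from $\varepsilon_n(\delta)\ge0$. ∎

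For infinite $\mathcal X$, Appendix C proves the same formula with the weaker error $o(\sqrt{t/n})$ as $t\to\infty$.

### D. Comparison Analysis with the Shuffle Model

For integer vectors, whether pure amplification occurs is decided at the vertices of the convex hull of $\mathcal Y$.

**Corollary 1.** Let $\mathcal Y\subset\mathbb Z^d$. Let $\varepsilon_V$ be the supremum of $\ln(P_x(v)/P_{x'}(v))$ over all $x,x'$ and all vertices $v$ of the convex hull of $\mathcal Y$. Then
$$e^{\varepsilon_V}\le e^{\varepsilon_\infty}\le(1-p)e^{\varepsilon_L}+p\,e^{\varepsilon_V}.$$
Consequently, $\varepsilon_n(0)<\varepsilon_L$ for some $n$ if and only if $\varepsilon_V<\varepsilon_L$. Also, $\varepsilon_\infty>0$ unless all the $P_x$ are equal.

*Proof.* For the lower bound, send $\omega$ to infinity in (1) along a direction uniquely maximized at a given vertex.

For the upper bound, let $f(y)=e^{\langle\omega,y\rangle}$, and let $v$ be a vertex maximizing $f$. Then $P_{x'}(v)f(v)\ge pP_{x'}[f]$, and
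$$P_x[f]\le e^{\varepsilon_L}P_{x'}[f]-(e^{\varepsilon_L}-e^{\varepsilon_V})P_{x'}(v)f(v).$$
Dividing by $P_{x'}[f]$ gives the bound. The criterion follows from Theorem 2. The last assertion holds because the moment generating function determines the law. ∎

For shuffling, every output is a vertex. This recovers the impossibility result of [7] for finite output sets.

For polynomially small $\delta$, the comparison depends on two numbers:
$$\kappa_A=\max_{x,x',z}\ \max_{\substack{\theta\in\Theta\\ \operatorname{Var}_{P_z}\theta\le1}}(P_x-P_{x'})[\theta],\qquad\kappa_S^2=\max_{x,x',z}\sum_y\frac{(P_x(y)-P_{x'}(y))^2}{P_z(y)}.$$
If $\mathcal Y\subset\mathbb Z^d$ and $R(x)$ has mean $\mu_x$ and covariance $\Sigma_x$, then
$$\kappa_A^2=\max_{x,x',z}(\mu_x-\mu_{x'})^{\mathsf T}\Sigma_z^+(\mu_x-\mu_{x'}),$$
where $\Sigma_z^+$ is the pseudoinverse. In this case $\kappa_A>0$ exactly when the mean depends on the input.

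**Corollary 2.** Let $\mathcal X$ be finite, and let $t\ge2$ be as in Theorem 3.

(a) If $\kappa_A>0$, then $\varepsilon_n(\delta)=\big(1+O(\ln t/t)\big)\Phi(t/n)$, with a constant depending on $R$.

(b) Suppose $\kappa_S>0$, and let $\delta=n^{-\alpha}$ for a fixed $\alpha>1/2$. Let $\varepsilon_n^S$ be the optimal parameter after shuffling. As $n\to\infty$,
$$\varepsilon_n(\delta)=(\kappa_A+o(1))\sqrt{\frac{(2\alpha-1)\ln n}n},\qquad\frac{\varepsilon_n(\delta)}{\varepsilon^S_n(\delta)}\to\frac{\kappa_A}{\kappa_S}\le1.$$
The limit equals one exactly when $(P_x-P_{x'})/P_z\in\Theta$ for some triple attaining $\kappa_S$.

*Proof.* We show that, as $c\to0$,
$$\Phi(c)=\kappa_A\sqrt{2c}+O(c).\tag{9}$$
If $D(P_z^f\|P_z)\le c$, then $h=f/P_z[f]$ satisfies $\|h-1\|\le\sqrt c/p$ by (2). For small $c$, the vector $h$ is therefore positive. Since $\Theta$ is closed and contains the constants, $\theta=\ln h$ lies in $\Theta$. Also $\|\theta\|=O(\sqrt c)$.

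For any tilt $f\propto e^\theta$ with $\|\theta\|$ small, Taylor expansion gives
$$D(P_z^f\|P_z)=\tfrac12\operatorname{Var}_{P_z}\theta+O(\|\theta\|^3),\qquad g_{x,x'}(f)=(P_x-P_{x'})[\theta]+O(\|\theta\|^2).$$
This proves the upper bound in (9). For the lower bound, center a $\theta$ attaining $\kappa_A$ and multiply it by $\sqrt{2c}\,(1-C\sqrt c)$, with $C$ large.

If $\kappa_A>0$, then (9) and monotonicity bound $\Phi(c)/\sqrt c$ away from zero on $(0,\ln(1/p)]$. Theorem 3 now gives (a).

For (b), apply Theorem 3 and (9) to both models with $t=(\alpha-\frac12)\ln n$. For a fixed triple, the inner maximum defining $\kappa_A$ is the $L^2(P_z)$ norm of the orthogonal projection of $(P_x-P_{x'})/P_z$ onto $\Theta$. For shuffling this projection is the identity, which gives $\kappa_S$. The inequality and its equality case follow. ∎

## V. CONCRETE EXAMPLES

### A. The Randomizer of Wei et al.

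In [1, Theorem 7], $\mathcal X=\{-1,1\}$ and $\mathcal Y=\{-2,-1,1,2\}$. With $a=e^{\varepsilon_L}>1$, the true value is reported with probability $a/(a+3)$, and each other value with probability $1/(a+3)$. The parameter obtained there is at least $\ln\frac{2a+1}3$.

By (1) and symmetry, the exact limit is
$$\varepsilon_\infty=\ln\sup_{\xi>0}\frac{1+\xi+a\xi^3+\xi^4}{1+a\xi+\xi^3+\xi^4}.$$
The fraction equals $1+(a-1)(\xi^3-\xi)/(1+a\xi+\xi^3+\xi^4)$. Hence, as $\varepsilon_L\to0$,
$$\frac{\varepsilon_\infty}{\varepsilon_L}\to\max_{\xi>0}\frac{\xi(\xi-1)}{1+\xi^3}\approx0.227.$$
The fraction is also at most $1+a\xi^2/(a+\xi^3)\le1+(2a)^{2/3}/3$. The choice $\xi=(2a)^{1/3}$ attains this bound asymptotically as $a\to\infty$.

TABLE I: Pure privacy of the sum for the randomizer of [1, Theorem 7]

| Regime | The parameter in [1] is at least | Exact limit $\varepsilon_\infty$ |
|---|---|---|
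| $\varepsilon_L\to0$ | $(\frac23+o(1))\varepsilon_L$ | $(0.227\ldots+o(1))\varepsilon_L$ |
| $\varepsilon_L=1$ | $0.76$ | $\approx0.31$ |
| $\varepsilon_L\to\infty$ | $\varepsilon_L-\ln\frac32$ | $\frac23\varepsilon_L+\ln\frac{2^{2/3}}3+o(1)$ |

For the comparison in Corollary 2, direct calculation gives
$$\kappa_A^2=\frac{2(a-1)^2}{7a+13},\qquad\kappa_S^2=\frac{(a-1)^2(a+1)}{a(a+3)}.$$
The ratio $\kappa_A^2/\kappa_S^2$ tends to $1/5$ as $a\to1$ and to $2/7$ as $a\to\infty$.

### B. Arbitrarily Strong Pure Amplification

Two extra outputs suffice to make $\varepsilon_\infty$ arbitrarily small. Let $\mathcal Y\subset\mathbb Z\cap[-\ell,\ell]$ with $\ell\ge1$, and take an integer $M\ge2\ell$. With probability $M^{-3}$, replace the report by a uniform element of $\{-M,M\}$.

This leaves $\varepsilon_L$ unchanged. It scales the means by $1-M^{-3}$ and increases the second moments by at most $1/M$. We claim that the new randomizer has
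$$\varepsilon_\infty\le\frac{20\ell\ln M}M.$$
For $|\omega|\le10\ln M/M$, the ratio in (1) is at most $e^{2\ell|\omega|}$. For larger $|\omega|$, it is at most $1+2M^3e^{-(M-\ell)|\omega|}\le1+2/M^2$. Both cases give the claim. The number of users needed to approach this limit depends on $M$.

### C. Tightness of the Rate in Theorem 2

Let $\mathcal Y=\{0,1,2,3\}$, $P_0=(1,3,3,1)/8$ and $P_1=(1,4,2,1)/8$. Put $h(\beta)=\beta(1-\beta)(1-2\beta)$. On $(0,1)$, this function has range $[-h_*,h_*]$ with $h_*=1/(6\sqrt3)$.

The ratio of the moment generating functions of $P_1$ and $P_0$ is $1+h(\beta)$, where $\beta=e^\omega/(1+e^\omega)$. Hence $\varepsilon_\infty=-\ln(1-h_*)$.

Let all other users hold $0$, and put $m=3n$. Then $Q_0$ is binomial with parameters $m$ and $1/2$, and
$$\frac{Q_1(s)}{Q_0(s)}=1+\frac{\binom{m-3}{s-1}-\binom{m-3}{s-2}}{\binom ms}=1+\frac{m^2\,h(s/m)}{(m-1)(m-2)}.$$
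Choose $s/m$ nearest to the minimizer of $h$. The minimizer is interior, so $h(s/m)=-h_*+O(n^{-2})$. The ratio is then $1-h_*(1+1/n)+O(n^{-2})$. Therefore $\varepsilon_n(0)-\varepsilon_\infty=\Omega(1/n)$.

## VI. RELATED WORK

Amplification by shuffling was developed in [3]–[6]. Takagi and Liew [8] give upper and lower leading constants for $\varepsilon=\omega(n^{-1/2})$ and $\varepsilon=O(\sqrt{\ln n/n})$. Our $\kappa_S$ is the reciprocal of their upper shuffle index. Shvets [9] obtains a covariance constant for shuffled binary-input randomizers, at interior compositions and $\varepsilon=\Theta(n^{-1/2})$. The conditional-expectation form of the likelihood ratio used in Theorem 1 is known from the shuffle literature [5], [9]. We use shuffling only as a benchmark and claim no novelty for that special case.

The closest work on aggregation is [1]. Other analyses treat particular mechanisms, such as binomial noise [17] and the Poisson binomial mechanism [18]. Cheu and Yan [19] construct pure-DP summation protocols from secure intermediaries. Bitansky, Erabelli, Garg and Ishai [20] compute arbitrary functions from sums with statistical security. These works design a randomizer, whereas we determine the privacy of a given one.

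For integer outputs, pure DP says that certain products of Laurent polynomials have nonnegative coefficients. The bare convergence in Theorem 2 is thus a close relative of the eventual positivity theorems of Pólya and Handelman [15], and we do not claim it as a new algebraic fact. Powers and Reznick [16] give a rate for Pólya's theorem. Takayama, Kuriki and Takemura [14] study the asymptotic approximation of conditioned Poisson means by the fitted table of Lemma 3. Our argument needs an $O(1)$ error uniformly up to the boundary, which Lemma 4 supplies. The counting in the lower bound of Theorem 3 follows the method of types.

## VII. CONCLUSION AND FUTURE WORK

For a fixed pure local randomizer with finitely many outputs, the profile $\Phi$ describes the privacy of the sum in large populations. Its largest value is the limiting pure privacy parameter. Its behavior near zero measures the advantage over shuffling at polynomially small $\delta$.

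Two questions remain. The first is the best dependence of the error terms on $\mathcal Y$ and $p$, which matters when the randomizer changes with $n$. The second is the treatment of infinite output sets. The Gaussian and Laplace protocols of [1] are of this kind and are not covered here.

## REFERENCES

[1] Y. Wei, J. Jia, Y. Wu, C. Hu, C. Dong, Z. Liu, X. Chen, Y. Peng, and S. Wang, "Distributed differential privacy via shuffling vs aggregation: A curious study," *IEEE Trans. Inf. Forensics Security*, 2024.

[2] C. Dwork and A. Roth, *The Algorithmic Foundations of Differential Privacy*, 2014.

[3] A. Cheu, A. Smith, J. Ullman, D. Zeber, and M. Zhilyaev, "Distributed differential privacy via shuffling," EUROCRYPT, 2019.

[4] Ú. Erlingsson et al., "Amplification by shuffling: From local to central differential privacy via anonymity," SODA, 2019.

[5] B. Balle, J. Bell, A. Gascón, and K. Nissim, "The privacy blanket of the shuffle model," CRYPTO, 2019.

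[6] V. Feldman, A. McMillan, and K. Talwar, "Hiding among the clones," FOCS, 2021.

[7] V. Balcer and A. Cheu, "Separating local & shuffled differential privacy via histograms," ITC, 2020.

[8] S. Takagi and S. P. Liew, "Analysis of shuffling beyond pure local differential privacy," arXiv:2601.19154.

[9] A. Shvets, "Fixed-composition shuffle asymptotics in the full-support Gaussian regime," arXiv:2602.09029.

[10] R. Agrawal, "Finite-sample concentration of the multinomial in relative entropy," *IEEE Trans. Inf. Theory*, 2020.

[11] R. T. Rockafellar, "The elementary vectors of a subspace of $R^N$," in *Combinatorial Mathematics and Its Applications*, 1969.

[12] M. W. Birch, "Maximum likelihood in three-way contingency tables," *J. Roy. Statist. Soc. B*, 1963.

[13] I. Csiszár, "I-divergence geometry of probability distributions and minimization problems," *Ann. Probab.*, 1975.

[14] N. Takayama, S. Kuriki, and A. Takemura, "A-hypergeometric distributions and Newton polytopes," arXiv:1510.02269.

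[15] D. Handelman, "Deciding eventual positivity of polynomials," *Ergodic Theory Dynam. Systems*, 1986.

[16] V. Powers and B. Reznick, "A new bound for Pólya's theorem with applications to polynomials positive on polyhedra," *J. Pure Appl. Algebra*, 2001.

[17] N. Agarwal et al., "cpSGD: Communication-efficient and differentially-private distributed SGD," NeurIPS, 2018.

[18] W.-N. Chen, A. Özgür, and P. Kairouz, "The Poisson binomial mechanism for unbiased federated learning with secure aggregation," ICML, 2022.

[19] A. Cheu and C. Yan, "Pure differential privacy from secure intermediaries," arXiv:2112.10032.

[20] N. Bitansky, S. Erabelli, R. Garg, and Y. Ishai, "Shuffling is universal: Statistical additive randomized encodings for all functions," IACR ePrint 2025/1442.

[21] R. Holley and D. Stroock, "Logarithmic Sobolev inequalities and stochastic Ising models," *J. Stat. Phys.*, 1987.

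## APPENDIX A. CONDITIONED POISSON VECTORS

*Proof of Lemma 4.* Give each nonnegative point $\nu$ of $\nu^0+\Lambda$ the weight $\prod_j\lambda_j^{\nu_j}/\nu_j!$, and let $Z>0$ be the total weight. Take $\mathcal C$ and $K$ from Lemma 2. Note that $N_j=0$ almost surely if $\lambda_j=0$.

*Step 1: Concentration.* Fix $i$ with $\lambda_i>0$ and a number $T\ge2K$. Put $r=\lfloor T/(2K)\rfloor$, so that $r\ge T/(4K)$.

Suppose $\nu$ has positive weight and $|\nu_i-\lambda_i|\ge T$. Apply Lemma 2 to $\lambda-\nu\in W$ at coordinate $i$, obtaining $u$. The move from $\nu$ to $\nu+ru$ takes each coordinate $j$ toward $\lambda_j$ by at most half of its distance. So $\nu+ru$ is a nonnegative point of the same coset.

Break this move into unit steps. A step from $m$ to $m+1\le\lambda_j$ multiplies the product $\prod_j\lambda_j^{\nu_j}/\nu_j!$ by $\lambda_j/(m+1)\ge1$. A step from $m\ge\lambda_j$ to $m-1$ multiplies it by $m/\lambda_j\ge1$. Coordinate $i$ makes at least $r$ steps and stays at distance at least $T/2$ from $\lambda_i$. Each of its steps therefore gains a factor of at least $1+T/(2\lambda_i)$.

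The map $\nu\mapsto\nu+ru$ is at most $|\mathcal C|$-to-one. Using $\ln(1+v)\ge v/(1+v)$, we get
$$\mathbb P[|N_i-\lambda_i|\ge T]\le|\mathcal C|\Big(1+\frac T{2\lambda_i}\Big)^{-r}\le|\mathcal C|\exp\Big(-\frac{T^2}{4K(2\lambda_i+T)}\Big).$$
For $T=v\sqrt{1+\lambda_i}$ with $v\ge2K$, this is at most $|\mathcal C|\exp(-v^2/(4K(2+v)))$. Integration gives, for each integer $\ell\ge1$,
$$\mathbb E|N_i-\lambda_i|^\ell\le C_\ell(1+\lambda_i)^{\ell/2}.\tag{10}$$

*Step 2: The mean.* Let $\Delta=\mathbb EN-\lambda\in W$, and suppose $a=\|\Delta\|/K>0$. Apply Lemma 2 at a coordinate where $|\Delta_i|$ is largest. This gives a nonzero $u\in\mathcal C$, with support $J$, such that
$$u_j\Delta_j\ge a\quad\text{and}\quad|\Delta_j|\ge a\qquad\text{for all } j\in J.\tag{11}$$
If $\lambda_j<1$ for some $j\in J$, then (10) gives $a\le|\Delta_j|\le C$, and we are done. Otherwise put $\rho=\max_{j\in J}1/\lambda_j\le1$.

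Split $u=u^+-u^-$ into its positive and negative parts. For $v\in\{u^+,u^-\}$, cancelling factorials gives
$$\mathbb E\prod_{j\in J}\prod_{l=0}^{v_j-1}\frac{N_j-l}{\lambda_j}=\frac1Z\sum_{\substack{\nu\ge0\\ \nu\in\nu^0-v+\Lambda}}\ \prod_{j\in I}\frac{\lambda_j^{\nu_j}}{\nu_j!}.\tag{12}$$
The right side is the same for both choices of $v$, because $u^+-u^-\in\Lambda$.

Write each factor on the left as $1+(N_j-\lambda_j-l)/\lambda_j$. By (10), the second summand has $L^\ell$ norm $O(\sqrt\rho)$ for every fixed $\ell$. The number of factors is bounded in terms of $\mathcal C$. When the product is expanded, Hölder's inequality shows that each term containing two or more of these summands has expectation $O(\rho)$. Hence the left side of (12) equals
$$1+\sum_{j\in J}\frac{v_j\Delta_j}{\lambda_j}+O(\rho).$$
Subtracting the two cases gives $\sum_{j\in J}u_j\Delta_j/\lambda_j=O(\rho)$. By (11), this sum is at least $a\rho$. Thus $a\le C$, and so $\|\Delta\|\le CK$. ∎

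## APPENDIX B. PROPERTIES OF TILTS

*Proof of Lemma 3.* For $0<\eta<1$, the table $\nu^\eta=(1-\eta)\nu^0+\eta b$ is strictly positive. Let $\lambda^\eta$ minimize $D(\cdot\|b)$ on the compact set $(\nu^\eta+W)\cap[0,\infty)^I$. The derivative of $v\ln v$ at zero is $-\infty$, so $\lambda^\eta$ is strictly positive. The first-order condition says that $h=\ln(\lambda^\eta/b)$ is orthogonal to $W$.

The group $\Lambda$ contains every vector $e_{z,y}-e_{z,y'}-e_{z',y}+e_{z',y'}$. Hence $h_{z,y}=\theta(y)+\alpha_z$ for some $\theta$ and $\alpha$. It also contains every element of $\mathcal L$ placed in a single row, so $\theta\in\Theta$. The row sums now force $\lambda^\eta_{z,y}=n_zP_z^{f^\eta}(y)$, where $f^\eta\propto e^\theta$.

For $\nu,\nu'\in F$, orthogonality gives
$$\prod_i(\lambda^\eta_i/b_i)^{\nu_i}=\prod_i(\lambda^\eta_i/b_i)^{\nu'_i}.$$
Let $\eta\to0$ along a sequence on which $f^\eta$ converges to some $f\in\mathcal T$. Then $\lambda^\eta\to\lambda\in F$, and the identity passes to the limit. Taking $\nu'=\lambda$ gives the first part of (4).

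In particular, every $\nu\in F$ vanishes wherever $\lambda$ does. Taking logarithms gives $D(\nu\|b)=D(\nu\|\lambda)+D(\lambda\|b)$, which proves the second part. ∎

*Proof of Lemma 5.* (a) Put $q=P_z^f$ and $q'=P_z^{f'}$. For every $u\in\mathcal L$,
$$\prod_y\Big(\frac{q(y)}{P_z(y)}\Big)^{u_y^+}=\prod_y\Big(\frac{q(y)}{P_z(y)}\Big)^{u_y^-},\tag{13}$$
and the same holds for $q'$. For tilts proportional to $e^\theta$, this follows from $\theta\perp u$ and $\sum_yu_y=0$. It extends to $\mathcal T$ by continuity.

Suppose that $v=q'-w\in V$ has $\|v\|>K\|w-q\|$. By Lemma 2, there is a nonzero $u\in\mathcal L$ such that $q'>q$ wherever $u>0$, and $q'<q$ wherever $u<0$. Both sets are nonempty because $\sum_yu_y=0$. Replacing $q$ by $q'$ then strictly increases the left side of (13) and strictly decreases the right side, a contradiction. Therefore $\|q'-q\|\le(K+1)\|w-q\|$.

It remains to observe that
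$$g_{x,x'}(f)=\ln\sum_yq(y)\frac{P_x(y)}{P_z(y)}-\ln\sum_yq(y)\frac{P_{x'}(y)}{P_z(y)}$$
is a $(2k/p^2)$-Lipschitz function of the probability vector $q$.

(b) Zero divergence forces $f$ to be constant, so $\Phi(0)=0$. Monotonicity is clear.

Let $(x,x',z,f)$ be feasible for $\Phi(c')$ with $c'>0$, and put
$$w=(c/c')P_z^f+(1-c/c')P_z.$$
By convexity, $D(w\|P_z)\le c$. Lemma 3 with one row gives $f'\in\mathcal T$ such that $P_z^{f'}\in w+V$ and $D(P_z^{f'}\|P_z)\le c$. By part (a) and (2),
$$g_{x,x'}(f)\le\Phi(c)+C(1-c/c')\sqrt{c'}\le\Phi(c)+2C(\sqrt{c'}-\sqrt c).$$
Taking the supremum proves (b). ∎

## APPENDIX C. INFINITE INPUT DOMAINS

**Theorem 4.** Fix a randomizer as in Section III, with arbitrary $\mathcal X$, and define $t$ as in Theorem 3. Along any sequence of pairs $(n,\delta)$ with $t\to\infty$,
$$\varepsilon_n(\delta)=\Phi(t/n)+o\big(\sqrt{t/n}\big).$$

*Proof.* Fix $0<\eta\le1$. Triangulate the set of distributions with all entries at least $p$ into finitely many simplices. Make them so small that any two points of one simplex are within a factor $e^\eta$ in each coordinate. Keep the simplices that contain some $P_x$.

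Let $\mathcal P^+$ be the set of their vertices, and let $\mathcal P^-$ contain one $P_x$ from each of them. These sets define two randomizers with finite input domains. We mark their parameters by $+$ and $-$.

Restricting the input domain cannot worsen privacy. Also, the output laws of two neighboring datasets for $R$ are mixtures, with common weights, of output laws of neighboring or equal datasets for $\mathcal P^+$. Hence
$$\varepsilon_n^-(\delta)\le\varepsilon_n(\delta)\le\varepsilon_n^+(\delta).\tag{14}$$

Take a tuple $(P_x,P_{x'},P_z,f)$ feasible for $\Phi(c)$ or for $\Phi^+(c)$. Replace each of its three distributions $P$ by some $\tilde P\in\mathcal P^-$ within a factor $e^\eta$. Following Holley and Stroock [21], we use the identity
$$P[f]\,D(P^f\|P)=\min_{a>0}\sum_yP(y)\Big(f(y)\ln\frac{f(y)}a-f(y)+a\Big).$$
Its summands are nonnegative, so $D(\tilde P_z^f\|\tilde P_z)\le e^{2\eta}c$.

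Next, $h=f/P_z[f]$ satisfies $\|h-1\|\le\sqrt c/p$ by (2). For each of the three distributions,
$$\tilde P[h]-P[h]=(\tilde P-P)[h-1]=O(\eta\sqrt c).$$
Both $P[h]$ and $\tilde P[h]$ are at least $p$, because $\max h\ge1$. The replacement thus changes $g_{x,x'}(f)$ by $O(\eta\sqrt c)$. Lemma 5(b) now gives
$$\max\{\Phi(c),\Phi^+(c)\}\le\Phi^-(c)+C\eta\sqrt c\le\Phi(c)+C\eta\sqrt c,$$
where $C$ depends only on $\mathcal Y$ and $p$.

Applying Theorem 3 to both ends of (14), we obtain
$$|\varepsilon_n(\delta)-\Phi(t/n)|\le\Big(C\eta+C_\eta\frac{\ln t}t\Big)\sqrt{t/n}.$$
Let $t\to\infty$ and then $\eta\to0$. ∎
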